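# A Short Derivation of the Asymptotics of Approximate Least Squares Estimators for a Two-Dimensional Chirp Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grover, Kundu and Mitra state that the approximate least squares estimator (ALSE) of a 2-D chirp in stationary noise is strongly consistent and has the same limit distribution as the least squares estimator (LSE). We give a short, self-contained treatment of both claims, and show that both need correction. Consistency holds up to a reflection that no estimator can detect, outside an explicit countable set of parameters. A single estimating equation then shows that the two estimators differ, to first order, by a deterministic shift. This yields a necessary and sufficient condition for their equivalence, which fails for almost every parameter value. The consistency proof also covers the sequential estimators of the multiple component model.

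## 1 Introduction

The 2-D chirp model represents an $M\times N$ image as
$$
\begin{aligned}
y(m,n)={}&A^0\cos(\alpha^0m+\beta^0m^2+\gamma^0n+\delta^0n^2)\\
&+B^0\sin(\alpha^0m+\beta^0m^2+\gamma^0n+\delta^0n^2)+X(m,n),
\end{aligned}\tag{1}
$$
where $X$ is stationary noise. The unknown parameter is $\theta^0=(A^0,B^0,\vartheta^0)$, with $\vartheta^0=(\alpha^0,\beta^0,\gamma^0,\delta^0)$. The LSEs for such models were studied by Lahiri [5] and by Lahiri and Kundu [6].

For sinusoids, the maximiser of the periodogram is asymptotically equivalent to the LSE; see Walker [11] and, in two dimensions, Kundu and Nandi [4]. Grover, Kundu and Mitra [1, 2] carried this method over to chirps. Their ALSE maximises
$$
I(\vartheta)=\frac{2}{MN}\Big|\sum_{m=1}^M\sum_{n=1}^N y(m,n)e^{-i(\alpha m+\beta m^2+\gamma n+\delta n^2)}\Big|^2 .\tag{2}
$$
The main result of [1] has two parts. For every $\vartheta^0\in(0,\pi)^4$, the ALSE is said to be strongly consistent (Theorem 1 there) and to have the limit distribution of the LSE (Theorem 2 there).

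Neither part is true exactly as printed. We prove them with three corrections, none of which can be omitted.

1. The parameters $\theta$ and $\theta^*=(A,-B,\pi-\alpha,\pi-\beta,\pi-\gamma,\pi-\delta)$ produce the same signal, because $m+m^2$ and $n+n^2$ are even. Convergence can therefore hold only up to this reflection. This is an instance of the aliasing described by McKilliam and Clarkson [8].

2. Consistency can fail when all four coordinates of $\vartheta^0$ are rational multiples of $\pi$. We exclude this countable set. The lemmas of [1] also exclude a countable set, though its theorems do not.

3. With $S_M(\alpha,\beta)=\sum_{m=1}^Me^{i(\alpha m+\beta m^2)}$, equivalence in distribution holds if and only if
$$
S_M(2\alpha^0,2\beta^0)\,S_N(2\gamma^0,2\delta^0)=o(\sqrt{MN}).\tag{3}
$$
Lemma 2 of [1] would give (3) outside a countable set, but that lemma is false.

Our proof views the ALSE as a least squares fit of a complex chirp. Both estimators must select a chirp whose correlation with the true one tends to 1 in modulus. This gives, in one step, consistency and the rates needed for a Taylor expansion. The two estimators then satisfy the same equation except for one term.

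The argument of [1] uses a seven-part lemma quoted from [5], a $4\times4$ Hessian for the rates, a comparison of two $6\times6$ Hessians, and the existing theory of the LSE. We replace these by three short lemmas, proved here, and compute no Hessian entries. The only probabilistic results quoted are the symmetrisation and Khintchine inequalities and Lindeberg's theorem.

Section 2 gives the assumptions and lemmas, and Section 3 describes the estimators. The main theorems are in Section 4, and Section 5 treats several components. Section 6 concludes, and the appendices contain the proofs.

## 2 Assumptions, Notation and Preliminary Results

**Assumption 1.** $X(m,n)=\sum_{j,k\in\mathbb Z}a(j,k)\epsilon(m-j,n-k)$, where the $a(j,k)$ are real and absolutely summable. The $\epsilon(m,n)$ are i.i.d. with mean $0$, variance $\sigma^2$ and $E\epsilon^4<\infty$.

**Assumption 2.** $(A^0,B^0)\ne(0,0)$ and $\vartheta^0\in(0,\pi)^4$.

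**Assumption 3.** $\vartheta^0$ lies outside the countable group $\mathcal R=\pi\mathbb Q^4$.

The first two assumptions are those of [1]. Limits are taken as $\min\{M,N\}\to\infty$, or along a sequence of such sizes. Vectors are rows, and a prime denotes transposition. Put
$$
T=MN,\qquad u=\frac mM,\qquad v=\frac nN,\qquad \langle w\rangle=\frac1T\sum_{m=1}^M\sum_{n=1}^Nw(m,n).
$$
For $\theta=(A,B,\vartheta)$, put
$$
z=A-iB,\qquad e_\vartheta=e^{i(\alpha m+\beta m^2+\gamma n+\delta n^2)},\qquad s_\theta=\operatorname{Re}(ze_\vartheta).
$$
Their values at $\theta^0$ are $z_0,e_0,s_0$, so that $y=s_0+X$. Define
$$
K(\vartheta)=\langle e_\vartheta\rangle=\frac{S_M(\alpha,\beta)}M\cdot\frac{S_N(\gamma,\delta)}N .\tag{4}
$$

We use two elementary facts. First, $f(m)=e^{i(\alpha m+\beta m^2)}$ satisfies
$$
f(m+h)=f(m)f(h)e^{2i\beta hm}.\tag{5}
$$
Second, summation by parts gives
$$
\Big|\sum_{m\le M}w_mc_m\Big|\le\Big(|w_M|+\sum_{m<M}|w_{m+1}-w_m|\Big)\max_{k\le M}\Big|\sum_{m\le k}c_m\Big|.\tag{6}
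$$
In particular, for integers $j,k\ge0$,
$$
|\langle u^jv^ke_\vartheta\rangle|\le\frac4T\max_{m\le M}|S_m(\alpha,\beta)|\,\max_{n\le N}|S_n(\gamma,\delta)|.\tag{7}
$$

**Lemma 1.** *Under Assumption 1, $R_{MN}=\sup_{\vartheta\in\mathbb R^4}|\langle Xe_\vartheta\rangle|\to0$ almost surely.*

**Lemma 2.** *If $M\to\infty$ and $(\alpha,\beta)\to(\alpha_\infty,\beta_\infty)\notin\pi\mathbb Q^2$, then $S_M(\alpha,\beta)=o(M)$. Consequently, if $\omega\notin\mathcal R$, then $K(\vartheta)\to0$ whenever $\vartheta\to\omega$, and $\langle Pe_\omega\rangle\to0$ for every polynomial $P(u,v)$.*

**Lemma 3.** *Let $(\alpha,\beta)$ vary with $M$ in a compact subset of $(-\pi,\pi)^2$. If $|S_M(\alpha,\beta)|/M\to1$, then $M\alpha\to0$ and $M^2\beta\to0$.*

*Proof.* The three lemmas are proved in Appendix A.

The ideas behind these lemmas are known. Lemma 1 is the unweighted case of [1, Lemma 1(g)], and we prove it by discretisation in the manner of Salem and Zygmund [10]. Lemma 2 is a locally uniform form of Weyl's theorem [12], proved by van der Corput's method. The differencing argument for Lemma 3 appears in McKilliam et al. [9, Lemma 6].

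## 3 Method to Obtain the ALSEs and LSEs

Let $F(\vartheta)=2\langle y\bar e_\vartheta\rangle$, so that $I=T|F|^2/2$. The ALSE $\tilde\theta$ consists of a maximiser $\tilde\vartheta$ of $|F|$ over $[0,\pi]^4$ and the amplitudes
$$
\tilde z=\tilde A-i\tilde B=F(\tilde\vartheta).
$$
These are the amplitude estimators used in the proofs of [1]. Since
$$
\langle|2y-ze_\vartheta|^2\rangle=4\langle y^2\rangle-|F(\vartheta)|^2+|z-F(\vartheta)|^2,\tag{8}
$$
the ALSE is exactly a minimiser of the left side of (8).

The LSE $\hat\theta$ minimises $\langle(y-s_\theta)^2\rangle$ over $[-L,L]^2\times[0,\pi]^4$, where $L>\max\{|A^0|,|B^0|\}$. As in [1], only the LSE has bounded amplitudes. Any measurable choice of optimisers is allowed. The closed cube ensures that they exist, and Theorem 1 shows that they are eventually interior.

We measure errors by
$$
x(\theta)=\big(A-A^0,\ B-B^0,\ M(\alpha-\alpha^0),\ M^2(\beta-\beta^0),\ N(\gamma-\gamma^0),\ N^2(\delta-\delta^0)\big).
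$$
Thus $\sqrt T\,x(\theta)=(\theta-\theta^0)\mathbf D^{-1}$, where $\mathbf D^{-1}=\sqrt T\operatorname{diag}(1,1,M,M^2,N,N^2)$ is the normalisation of [1].

The reflection $\theta\mapsto\theta^*$ conjugates $ze_\vartheta$, so it preserves both criteria. **From an optimiser and its reflection, we always take the one with smaller $|x(\cdot)|$.** If it is known, say, that $\beta^0<\pi/2$, then by Theorem 1 this eventually agrees with restricting the search to $\beta\le\pi/2$.

## 4 Asymptotic Properties of the ALSEs

**Theorem 1.** *Under Assumptions 1–3, $x(\tilde\theta)\to0$ and $x(\hat\theta)\to0$ almost surely. In particular, both estimators are strongly consistent.*

*Proof.* Given in Appendix B.

To describe the distributions, let $g=(1,\,-i,\,iz_0u,\,iz_0u^2,\,iz_0v,\,iz_0v^2)$ and define
$$
\Sigma=\frac12\operatorname{Re}\int_0^1\!\!\int_0^1\bar g'g\,du\,dv,\qquad
b_{MN}=\frac{\sqrt T}2\operatorname{Re}\langle z_0e_0^2g\rangle,
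$$
$$
\psi(m,n)=\sum_{j,k}a(j,k)\,e_0(j,k)\,e^{2i(\beta^0jm+\delta^0kn)}.
$$
The matrix $\Sigma$ is the one in [1, Appendix B]. It is positive definite because the entries of $g$ are linearly independent over $\mathbb R$. The vector $b_{MN}$ does not involve the noise.

**Theorem 2.** *Under Assumptions 1–3, the following hold.*

*(a) The limit $c=\lim\langle|\psi|^2\rangle$ exists, and*
$$
(\hat\theta-\theta^0)\mathbf D^{-1}\xrightarrow{d}N_6(0,c\sigma^2\Sigma^{-1}).
$$
*If $\beta^0,\delta^0\notin\pi\mathbb Q$, then $c=\sum_{j,k}a(j,k)^2$.*

*(b) $(\tilde\theta-\hat\theta)\mathbf D^{-1}=b_{MN}\Sigma^{-1}+o_p(1+|b_{MN}|)$.*

*(c) $(\tilde\theta-\theta^0)\mathbf D^{-1}$ has the limit distribution in (a) if and only if (3) holds.*

*Proof.* Given in Appendix C.

The next theorem shows that the second and third corrections are needed. It plays no part in the proofs of Theorems 1 and 2.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

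*(a) Condition (3) fails whenever $\beta^0,\delta^0\notin\pi\mathbb Q$. It holds whenever $\beta^0,\delta^0\in\pi\mathbb Q$ and $\alpha^0,\gamma^0\notin\pi\mathbb Q$.*

*(b) For a dense set of $\vartheta^0\in\mathcal R\cap(0,\pi)^4$, there are non-zero amplitudes for which the ALSE is inconsistent, even up to reflection.*

*Proof.* Given in Appendix D.

The one component simulations of [1] use $\beta^0=0.5$ and $\delta^0=0.75$, so (3) fails there. Table 1 of [1] reports a bias between $0.018$ and $0.020$ for $\tilde\gamma$ at all three noise levels, as one would expect from a shift that does not depend on the noise.

## 5 Multiple Component Model

Now let $y=\sum_{k=1}^ps_{\theta_k^0}+X$, with complex amplitudes $z_k=A_k^0-iB_k^0$. The sequential method of [1] computes the ALSE $\tilde\theta_1$, subtracts $s_{\tilde\theta_1}$ from the data, and repeats. The following assumption replaces Assumptions 2 and 3, to which it reduces when $p=1$.

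**Assumption 4.** Each $\vartheta_k^0$ lies in $(0,\pi)^4$, the $2p$ points $\pm\vartheta_k^0$ are distinct modulo $\mathcal R$, and $|z_1|>\dots>|z_p|>0$.

**Theorem 4.** *Under Assumptions 1 and 4, almost surely, $\tilde\theta_k\to\theta_k^0$ up to reflection for $k\le p$, and $\tilde A_k,\tilde B_k\to0$ for each $k>p$.*

*Proof.* Given in Appendix B.

## 6 Conclusion

Outside the countable set $\mathcal R$, the ALSE is strongly consistent up to reflection, and it is equivalent to the LSE exactly when (3) holds. The difference between them comes from the conjugate half of the real signal, which the periodogram ignores. For a sinusoid this half contributes a bounded sum. For a typical chirp it contributes a sum that is not negligible beside the noise. We have not classified the individual points of $\mathcal R$ or studied limit distributions for $p\ge2$.

## Appendix A

*Proof of Lemma 1.* It suffices to show that $ER_{MN}^4\le CT^{-3/2}$, since then $\sum_{M,N}R_{MN}^4<\infty$ almost surely. By Minkowski's inequality and $\sum|a(j,k)|<\infty$, we may assume $X=\epsilon$.

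Let $\Gamma$ consist of the $T^{12}$ points of $[0,2\pi)^4$ whose coordinates are multiples of $2\pi T^{-3}$. Rounding $\vartheta$ to $\Gamma$ modulo $2\pi$ changes $e_\vartheta$ by at most $4\pi/T$ at each sample point. Hence
$$
R_{MN}\le\max_{\vartheta\in\Gamma}|\langle\epsilon e_\vartheta\rangle|+4\pi T^{-1}\langle|\epsilon|\rangle,
$$
and the last term has fourth moment $O(T^{-4})$.

We use two standard inequalities for independent random signs $\eta_j$; see [7, Lemmas 6.3 and 4.1].

- Symmetrisation: $E\|\sum Y_j\|^4\le16E\|\sum\eta_jY_j\|^4$ for any norm and independent centred random vectors $Y_j$, independent of the signs.
- Khintchine: $E|\sum\eta_jc_j|^{2k}\le C_k(\sum|c_j|^2)^k$ for constants $c_j$.

Conditionally on $\epsilon$, the second inequality with $k=48$ gives
$$
E_\eta\max_\Gamma|\langle\eta\epsilon e_\vartheta\rangle|^4
\le\Big(\sum_\Gamma E_\eta|\langle\eta\epsilon e_\vartheta\rangle|^{96}\Big)^{1/24}
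\le C\,T^{1/2}\,\frac{\langle\epsilon^2\rangle^2}{T^2}.
$$
Since $E\langle\epsilon^2\rangle^2\le E\epsilon^4$, symmetrisation completes the proof. ∎

*Proof of Lemma 2.* Fix positive integers $q$ and $H$. A bounded shift of $m$ changes the average of a bounded sequence by $O(1/M)$. By Cauchy–Schwarz,
$$
\frac{|S_M|^2}{M^2}\le\frac1M\sum_{m=1}^M\Big|\frac1H\sum_{h=1}^Hf(m+qh)\Big|^2+o(1)
=\frac1{H^2}\sum_{h,l=1}^Hr_M(h-l)+o(1),
$$
where, by (5),
$$
r_M(h)=\frac1M\sum_{m=1}^Mf(m+qh)\overline{f(m)}=\frac{f(qh)}M\sum_{m=1}^Me^{2iq\beta hm}.
$$

If $\beta_\infty\notin\pi\mathbb Q$, take $q=1$. For $h\ne0$ the geometric sum is bounded, so $r_M(h)\to0$.

Otherwise, choose $q$ with $q\beta_\infty\in2\pi\mathbb Z$. It is enough to consider subsequences along which $2qM(\beta-\beta_\infty)\to\lambda\in[-\infty,\infty]$. If $\lambda$ is infinite, summing the geometric series again gives $r_M(h)\to0$ for $h\ne0$. If $\lambda$ is finite, then
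$$
r_M(h)\to e^{iq\alpha_\infty h}\int_0^1e^{i\lambda ht}\,dt,
$$
and $e^{iq\alpha_\infty}\ne1$ because $\alpha_\infty\notin\pi\mathbb Q$.

In every case the limit $r(h)$ either tends to $0$ as $|h|\to\infty$, or equals $\rho^h$ with $|\rho|=1$ and $\rho\ne1$. So $H^{-2}\sum_{h,l}r(h-l)\to0$ as $H\to\infty$, which proves $S_M=o(M)$. The two consequences follow from (4) and (7). ∎

*Proof of Lemma 3.* With $\rho=S_M/|S_M|$, we have
$$
\frac1M\sum_{m=1}^M|f(m)-\rho|^2=2-\frac{2|S_M|}M\to0 .
$$
Since $e^{2i\beta h^2}=f(m)\,\overline{f(m+h)}^{\,2}f(m+2h)$,
$$
|e^{2i\beta h^2}-1|\le|f(m)-\rho|+2|f(m+h)-\rho|+|f(m+2h)-\rho|.
$$
Averaging over $1\le m\le H=\lfloor M/3\rfloor$ gives $\max_{1\le h\le H}|e^{2i\beta h^2}-1|\to0$.

The case $h=1$ gives $\beta\to0$. So, eventually, the numbers $2|\beta|h^2$ for $1\le h\le H$ start below $1$ and avoid $[1,4]$. Each is at most four times the preceding one, so all are below $1$. The case $h=H$ now gives $M^2\beta\to0$.

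It follows that $|S_M(\alpha,0)|/M\to1$. As $|\alpha S_M(\alpha,0)|\le\pi$, the sequence $M\alpha$ is bounded. Any limit point $\lambda$ satisfies $|\int_0^1e^{i\lambda t}dt|=1$, so $\lambda=0$. ∎

## Appendix B

*Proof of Theorem 1.* Fix an outcome for which $R_{MN}\to0$. For all $\theta$ and $\omega$,
$$
2\langle s_\theta\bar e_\omega\rangle=zK(\vartheta-\omega)+\bar zK(-\vartheta-\omega).\tag{9}
$$
Hence, uniformly in $\vartheta$,
$$
F(\vartheta)=z_0K(\vartheta^0-\vartheta)+\bar z_0K(-\vartheta^0-\vartheta)+o(1).\tag{10}
$$

Let $\theta$ be either estimator. It suffices to find, in any sequence of sample sizes, a subsequence along which $x(\theta)\to0$ or $x(\theta^*)\to0$. Choose one along which $\vartheta\to\vartheta_\infty$. The points $\vartheta_\infty\pm\vartheta^0$ differ by $2\vartheta^0$, so they are not both in $\mathcal R$. Replacing $\theta$ by $\theta^*$ if necessary, assume that $\vartheta_\infty+\vartheta^0\notin\mathcal R$. By Lemma 2,
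$$
K(-\vartheta^0-\vartheta)\to0\qquad\text{and}\qquad K(-2\vartheta^0)\to0 .
$$
Put $\kappa=K(\vartheta^0-\vartheta)$, so that $|\kappa|\le1$. We claim that
$$
z=z_0\kappa+o(1)\qquad\text{and}\qquad|\kappa|\to1.\tag{11}
$$

For the ALSE, the first relation is (10). The second follows from it, because $|z|\ge|F(\vartheta^0)|\to|z_0|$.

For the LSE, let $d=s_\theta-s_0$. Comparing the criterion at $\theta$ and at $\theta^0$ gives
$$
\langle d^2\rangle\le2\langle Xd\rangle\le2(|z|+|z_0|)R_{MN}\to0 .
$$
So $\langle d\bar e_0\rangle\to0$ and $\langle d\bar e_\vartheta\rangle\to0$. By (9), the first limit says that $z\bar\kappa\to z_0$. Thus $\kappa\not\to0$, and Lemma 2 forces $\vartheta_\infty-\vartheta^0\in\mathcal R$. Then $2\vartheta_\infty\notin\mathcal R$, so $K(-2\vartheta)\to0$. By (9), the second limit now says that $z=z_0\kappa+o(1)$. Together these give $z_0|\kappa|^2\to z_0$, which proves (11).

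By (11), both factors of $\kappa$ in (4) tend to $1$ in modulus. By Assumption 2, $\vartheta^0-\vartheta$ stays in a compact subset of $(-\pi,\pi)^4$. Lemma 3 shows that the last four coordinates of $x(\theta)$ tend to $0$. Therefore $\kappa\to1$, and (11) gives $z\to z_0$. ∎

*Proof of Theorem 4.* Formula (10) now has two terms for each component, and Lemma 2 gives $F(\vartheta_1^0)\to z_1$. Along a subsequence with $\tilde\vartheta_1\to\vartheta_\infty$, at most one of the points $\pm\vartheta_k^0-\vartheta_\infty$ lies in $\mathcal R$. After a reflection if necessary, there is therefore a $k$ with
$$
\tilde z_1=z_kK(\vartheta_k^0-\tilde\vartheta_1)+o(1).
$$
Since $|\tilde z_1|\ge|F(\vartheta_1^0)|\to|z_1|$, we must have $k=1$, and (11) holds for the first component. As before, its scaled error $x$ tends to $0$.

Hence $s_{\tilde\theta_1}-s_{\theta_1^0}\to0$ uniformly on the sample. A uniformly small term in the data does not affect (10), so the argument can be repeated on the residual. After $p$ or more steps, the residual is $X+o(1)$ uniformly. Lemma 1 then shows that the next amplitudes tend to $0$. ∎

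## Appendix C

*Proof of Theorem 2.* By Minkowski's inequality, deterministic weights $w$ satisfy
$$
E|\langle Xw\rangle|^2\le\frac{\sigma^2}T\Big(\sum_{j,k}|a(j,k)|\Big)^2\langle|w|^2\rangle.\tag{12}
$$
In particular, $\xi=\sqrt T\operatorname{Re}\langle Xe_0g\rangle$ is $O_p(1)$. We prove (b) first.

**Part (b).** In the coordinates $x=x(\theta)$ we have $ze_\vartheta=e_0G$, where
$$
G=(z_0+x_1-ix_2)\,e^{i(x_3u+x_4u^2+x_5v+x_6v^2)} .
$$
As $x\to0$, uniformly in $(u,v)\in[0,1]^2$,
$$
G-z_0=xg'+O(|x|^2),\qquad \nabla_xG=g+xP+O(|x|^2),\tag{13}
$$
where $P$ is a fixed matrix of polynomials in $u,v$.

The ALSE minimises $\langle|2y-e_0G|^2\rangle$, and the LSE minimises $\langle(2y-e_0G-\bar e_0\bar G)^2\rangle$. By Theorem 1, both are interior with probability tending to $1$. Set the gradients equal to zero and substitute $2y=z_0e_0+\bar z_0\bar e_0+2X$. With $\tau=1$ for the ALSE and $\tau=0$ for the LSE, we obtain
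$$
\operatorname{Re}\Big\langle\big[\,\overline{G-z_0}+(1-\tau)e_0^2(G-z_0)\big]\nabla_xG\Big\rangle
=\operatorname{Re}\langle W\,\nabla_xG\rangle,\tag{14}
$$
where $W=2Xe_0+\tau z_0e_0^2$.

We know that $x\to0$, and Lemma 2 gives $\langle e_0^2g'g\rangle\to0$. By (13), the left side of (14) is therefore $2x\Sigma+o_p(1)|x|$. Also, $\langle WP\rangle=o_p(1)$ by (12) and Lemma 2, while $\langle|W|\rangle=O_p(1)$. So the right side is $\operatorname{Re}\langle Wg\rangle+o_p(1)|x|$. Multiplying by $\sqrt T/2$ gives
$$
\sqrt T\,x\Sigma=\xi+\tau b_{MN}+o_p(1)\sqrt T|x|.
$$
As $\Sigma$ is invertible, $\sqrt T|x|=O_p(1+\tau|b_{MN}|)$. Hence
$$
\sqrt T\,x=(\xi+\tau b_{MN})\Sigma^{-1}+o_p(1+\tau|b_{MN}|).\tag{15}
$$
Subtracting the two cases proves (b).

**Part (a).** By (15), we need $\xi\xrightarrow{d}N_6(0,c\sigma^2\Sigma)$. Insert the series for $X$ into $\xi$. The coefficient of $a(j,k)$ is
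$$
T^{-1/2}\sum_{m=1-j}^{M-j}\ \sum_{n=1-k}^{N-k}\epsilon(m,n)\operatorname{Re}\Big[e_0(m+j,n+k)\,g\Big(u+\frac jM,v+\frac kN\Big)\Big].
$$
Replace the range of summation by the original rectangle, and the argument of $g$ by $(u,v)$. For fixed $(j,k)$, this changes $O(M+N)$ boundary terms and alters the other weights by $o(1)$, so the error tends to $0$ in $L^2$. The error is also bounded in $L^2$ uniformly in $(j,k)$, since both sums are. Dominated convergence and (5) give
$$
\xi=\sqrt T\,\langle\epsilon\operatorname{Re}(e_0\psi g)\rangle+o_p(1).
$$
The main term is a normalised sum of i.i.d. variables with uniformly bounded weights, so Lindeberg's condition holds. Its covariance matrix is
$$
\frac{\sigma^2}2\operatorname{Re}\big\langle|\psi|^2\bar g'g+e_0^2\psi^2g'g\big\rangle .
$$

The series for $\psi$ converges absolutely and uniformly, so we may take limits term by term. Each term of $e_0^2\psi^2$ is a multiple of $e_\omega$ with
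$$
\omega=(2\alpha^0+2j\beta^0,\ 2\beta^0,\ 2\gamma^0+2k\delta^0,\ 2\delta^0)\notin\mathcal R
$$
for some integers $j,k$. By Lemma 2, it contributes nothing.

Each term of $|\psi|^2$ is a multiple of $e^{2i(\beta^0jm+\delta^0kn)}$. If it is not constant, one of its two geometric sums is bounded, and by (7) it contributes nothing. Thus $c$ exists and is the sum of the constant terms, and the covariance tends to $c\sigma^2\Sigma$. When $\beta^0,\delta^0\notin\pi\mathbb Q$, only the diagonal terms $a(j,k)^2$ are constant. Lindeberg's theorem proves (a).

**Part (c).** If $b_{MN}\to0$, the two limit distributions agree by (b). Otherwise there is a sequence of sizes along which $b_{MN}$ has a non-zero limit or $|b_{MN}|\to\infty$. By (15), the normalised error of the ALSE then has a normal limit with non-zero mean, or tends to infinity in probability. It remains to show that $b_{MN}\to0$ is equivalent to (3).

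The first two coordinates of $2b_{MN}$ are the real and imaginary parts of $z_0\sqrt TK(2\vartheta^0)$. So $b_{MN}\to0$ implies (3).

Conversely, (3) says that $U_MV_N\to0$, where
$$
U_M=\frac{|S_M(2\alpha^0,2\beta^0)|}{\sqrt M},\qquad V_N=\frac{|S_N(2\gamma^0,2\delta^0)|}{\sqrt N}.
$$
Two consecutive $U_M$ cannot both vanish. Fixing a large $M$ with $U_M\ne0$ shows that $V_N$ is bounded, and likewise $U_M$ is bounded. Since $M$ and $N$ vary independently, one of the two sequences tends to $0$. The right side of (7) at $2\vartheta^0$ is therefore $o(T^{-1/2})$, so $b_{MN}\to0$. ∎

## Appendix D

The proof of Theorem 3 uses a lower bound which, for $\alpha=0$, goes back to Hardy and Littlewood [3]. We give a direct proof for all $\alpha$.

**Lemma 4.** *If $\beta\notin\pi\mathbb Q$, then $\limsup_{M\to\infty}|S_M(\alpha,\beta)|/\sqrt M>0$ for every real $\alpha$.*

*Proof.* By Dirichlet's theorem there are coprime integers $l,q$, with $q$ arbitrarily large, such that $|\beta/\pi-l/q|<q^{-2}$. By orthogonality,
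$$
\sum_{h=0}^{q-1}\Big|\sum_{m=1}^qf(m)e^{2\pi ilhm/q}\Big|^2=q^2 .
$$
So for some $h$ the inner sum has modulus at least $\sqrt q$. By (5), its terms are $\overline{f(h)}f(m+h)e^{i\mu m}$, where $\mu=2h(\pi l/q-\beta)$ and $|\mu|\le2\pi/q$. Now (6) gives
$$
\sqrt q\le(1+2\pi)\max_{k\le q}|S_{h+k}-S_h|\le2(1+2\pi)\max_{k\le2q}|S_k|.
$$
This is incompatible with $S_k=o(\sqrt k)$. ∎

*Proof of Theorem 3.* (a) For the first claim, apply Lemma 4 to each factor in (3), choosing the sequences of $M$ and $N$ separately.

For the second, choose a positive integer $q$ with $q\beta^0\in\pi\mathbb Z$. Replacing $m$ by $m+q$ multiplies the summand of $S_M(2\alpha^0,2\beta^0)$ by $e^{2iq\alpha^0}\ne1$, so this sum is bounded. The same holds for the other factor.

(b) Let $q$ be an odd prime, and take every coordinate of $\vartheta^0$ in $\{\pi/q,\dots,(q-1)\pi/q\}$. As $q$ varies, these points are dense. The array $e_0^2$ has period $q$ in each variable, and a complete quadratic Gauss sum modulo $q$ with non-zero leading coefficient has modulus $\sqrt q$. Hence $K(2\vartheta^0)\to\rho$ with $|\rho|=1/q$.

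Formula (10) does not use Assumption 3. It gives, almost surely,
$$
\liminf|\tilde z|^2\ge\lim|F(\vartheta^0)|^2=|z_0|^2(1+q^{-2})+2\operatorname{Re}(z_0^2\rho).
$$
This exceeds $|z_0|^2$ whenever $\operatorname{Re}(z_0^2\rho)\ge0$. Reflection preserves $|\tilde z|$, so the ALSE is inconsistent for all such amplitudes. ∎
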